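# Sharp Stepsize Exponents for the Spectrally Truncated Graph Allen–Cahn Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** The graph Allen–Cahn scheme is usually run in the span of the first $m$ eigenvectors of a graph Laplacian. Luo and Bertozzi showed that this truncation can force the stepsize to shrink with the number of nodes $N$.

We determine the worst-case rate as a function of the eigengap. Take the unnormalized Laplacian, a fixed $m\ge3$, bounded retained eigenvalues, and $\lambda_m\le r\lambda_{m+1}$ with $0<r\le1$. For the quartic double well, the stepsize threshold for energy monotonicity is $N^{-(1-\sqrt{1-r})+o(1)}$ for initial data in $[-1,1]^N$. It is $N^{-\min\{1/2,\,1-\sqrt{1-r}\}+o(1)}$ if the data also lie in the retained eigenspace. Thus no fixed eigengap, however large, gives a graph-independent stepsize. With fidelity on a fixed fraction of the nodes, there are bounded-degree graphs on which exceeding the second rate by a power of $N$ prevents convergence from almost every initial condition. The matching positive results use a sharp $L^q$ bound for spectral projections.

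## 1 Introduction

This paper relates two subjects: the stability of a diffuse interface algorithm for classification, and the $L^q$ theory of graph Laplacians. We begin with some background on each.

Bertozzi and Flenner [2] classify the nodes of a graph by a semi-implicit gradient descent on a Ginzburg–Landau energy. To reduce the cost, they project each iterate onto a few Laplacian eigenvectors. Luo and Bertozzi [11] proved that without this projection the energy decreases under a graph-independent stepsize. With the projection, they showed that a stepsize of order $N^{-3/2}$ suffices for bounded data, and that order $N^{-1}$ suffices for bounded data in the retained eigenspace. They also gave an example, with data outside that eigenspace, that rules out $N^{-\gamma}$ for $\gamma<1$. For Fourier truncation on a torus, Li [10] recovered an approximate maximum principle when sufficiently many modes are kept.

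In the example of [11], the ratio of the last retained eigenvalue to the first discarded one tends to 1. Since a truncation level is often chosen at a gap in the spectrum, one may hope that a gap removes the difficulty.

A gap is an $L^2$ property, whereas the nonlinearity responds to higher norms. Spectra and decay rates of Markov generators on $L^q$ can depend on $q$ [4, 8]. Cattiaux, Guillin and Roberto [3] transfer a gap above the constants from $L^2$ to $L^q$ using the substitution $f\mapsto|f|^{q/2-1}f$. We use the same substitution for a gap above $m$ eigenvectors.

Let $L$ be the unnormalized Laplacian of a connected weighted graph, $(Lu)(i)=\sum_jw_{ij}(u(i)-u(j))$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. Let $V$ be the span of the first $m$ eigenvectors and $P$ the orthogonal projection onto $V$. For $p>2$ we use the well

$$W(x)=\frac{|x|^p}{p}-\frac{x^2}{2}+\frac12-\frac1p,$$

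which equals $\frac14(x^2-1)^2$ when $p=4$. The energy is

$$E(u)=\frac\epsilon2\langle u,Lu\rangle+\frac1\epsilon\sum_iW(u(i))+\frac\eta2\langle u-y,\Lambda(u-y)\rangle .$$

Here $\eta\ge0$, $\Lambda$ is the diagonal indicator matrix of the labeled nodes, and $y$ is $\pm1$ on these nodes and 0 elsewhere. The truncated scheme is

$$u^{k+1}=P\Big[u^k-dt\Big(\epsilon Lu^{k+1}+\tfrac1\epsilon W'(u^k)+\eta\Lambda(u^k-y)\Big)\Big].\tag{1}$$

We call a run *monotone* if $E(u^{k+1})\le E(u^k)$ whenever $u^k\in V$. This covers every $k\ge1$, and also $k=0$ if $u^0\in V$.

Fix $\beta\ge1$ and $r\in(0,1]$. Let $\mathcal G(N,m,r)$ be the class of connected graphs on $N$ nodes with

$$\lambda_m\le r\lambda_{m+1},\qquad \epsilon^2\lambda_m\le\beta .$$

The case $r=1$ imposes no gap. Define $dt_{\rm all}$ as the supremum of the numbers $d$ such that, for $\eta=0$, every run with $dt\le d$ and $\|u^0\|_\infty\le1$ is monotone on every graph in the class. Define $dt_V$ in the same way, with the further requirement $u^0\in V$. Our contributions are as follows.

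- For $p=4$ and fixed $m\ge3$, we prove
$$dt_{\rm all}=\epsilon N^{-(1-\sqrt{1-r})+o(1)},\qquad dt_V=\epsilon N^{-\min\{1/2,\,1-\sqrt{1-r}\}+o(1)} .$$
At $r=1$ the exponents $3/2$ and $1$ of [11] become $1$ and $1/2$, and these are optimal.
- We find the corresponding exponents for every $p>2$. This addresses the questions in [11] on the growth of the well and on the role of $\epsilon$, for these wells and for bounded $\epsilon^2\lambda_m$.
- We construct semi-supervised problems on bounded-degree graphs for which almost no run converges once $dt$ exceeds $dt_V$ by a power of $N$.
- For $q>2$ and fixed $m$, we show that $P$ is bounded on $\ell^q$, uniformly in the graph, if $r<4(q-1)/q^2$. For $m\ge3$ this constant cannot be increased.

Section 2 bounds the projection, and Section 3 derives sufficient stepsizes. Section 4 gives the counterexamples and the sharp exponents. Section 5 treats semi-supervised classification. The eigenvectors of the counterexample graph are computed in the Appendix.

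We use the following notation and conventions.

- Replacing $(L,\eta,dt)$ by $(\epsilon^2L,\epsilon\eta,dt/\epsilon)$ reduces (1) to $\epsilon=1$. **We take $\epsilon=1$ from now on**, write $\tau$ for the stepsize, and assume $\eta\le\beta$.
- $\Phi(x)=|x|^{p-2}x$ and $G(u)=\Phi(u)-u+\eta\Lambda(u-y)$. Scalar functions act on vectors entrywise. We will use the standard inequality
$$(\Phi(x)-\Phi(z))(x-z)\ge2^{2-p}|x-z|^p.\tag{2}$$
- One step of (1) is the map $Tu=(I+\tau L)^{-1}P(u-\tau G(u))$.
- $\|\cdot\|_t$ is the $\ell^t$ norm for counting measure, and $t'=t/(t-1)$. The matrix $(I+\tau L)^{-1}$ is doubly stochastic, so it is a contraction on every $\ell^t$.
- $\kappa_q=4(q-1)/q^2$, and $\alpha(r)=\frac12(1-\sqrt{1-r})$ is the smaller root of $4\alpha(1-\alpha)=r$. For $q>2$, the condition $r<\kappa_q$ is equivalent to $1/q>\alpha(r)$.
- $c$ and $C$ are positive constants that do not depend on $N$, $\tau$, the graph or the initial condition.

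## 2 Spectral Projection – $L^q$ Estimates

This section is devoted to the following bound.

**Proposition 1 (Bounded Projection)** *Let $2<q<\infty$ and $r<\kappa_q$. There is a constant $C(m,q,r)$ such that $\|P\|_{\ell^q\to\ell^q}\le C(m,q,r)$ on every connected graph with $\lambda_m\le r\lambda_{m+1}$.*

In this section scalars are complex, and the weights are scaled so that $\lambda_{m+1}=1$. Put $R=(I+L)^{-1}$ and $b=1/(1+\kappa_q)$. Then $\frac12\le b<\frac1{1+r}$.

### 2.1 A Min-Max Inequality

**Lemma 1** *Every subspace $F\subset\mathbb C^N$ of dimension $m+1$ contains some $f\ne0$ with $\|Rf\|_q\le b\|f\|_q$.*

*Proof* Write $\hat x=|x|^{q/2-1}x$. For complex $x,z$ we have the Stroock–Varopoulos inequality (see [12])

$$\operatorname{Re}\Big[(x-z)\,\overline{(|x|^{q-2}x-|z|^{q-2}z)}\Big]\ge\kappa_q|\hat x-\hat z|^2.\tag{3}$$

For $x,z\ge0$ this is the Cauchy–Schwarz inequality applied to $\int_z^x\xi^{q/2-1}d\xi$. An angle $\theta$ between $x$ and $z$ adds $(1-\cos\theta)(|x||z|^{q-1}+|x|^{q-1}|z|)$ to the left side. It adds $2\kappa_q(1-\cos\theta)|xz|^{q/2}$ to the right side, which is no larger.

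The map $h\mapsto P\hat h$ is odd and continuous. By the Borsuk–Ulam theorem it vanishes at some point $h=Rf$ of the unit sphere of $RF$. Then $\langle L\hat h,\hat h\rangle\ge\|\hat h\|_2^2=\|h\|_q^q$. Summing (3) over the edges gives

$$\|f\|_q\|h\|_q^{q-1}\ge\operatorname{Re}\langle(I+L)h,|h|^{q-2}h\rangle\ge(1+\kappa_q)\|h\|_q^q.\qquad\square$$

### 2.2 Proof of the Projection Bound

We need two facts about a bounded operator $R$ on a complex Banach space [6, Chapter IV, Theorem 5.10 and §5.6].

- If $R-z$ has an infinite-dimensional kernel or a range that is not closed, then for every $\zeta>0$ there are subspaces of arbitrarily large dimension on which $\|(R-z)f\|\le\zeta\|f\|$.
- Suppose $R-z$ has closed range and finite-dimensional kernel for all $z$ in a connected open set $\Omega$, and is invertible for one such $z$. Then the spectrum of $R$ has no accumulation point in $\Omega$.

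*Proof (Proposition 1)* Suppose that $\|P_n\|\to\infty$ along a sequence of graphs satisfying the hypothesis. Fix a free ultrafilter, and take all limits along it. Let $\mathcal X$ be the ultraproduct of the corresponding $\ell^q$ spaces. This is the Banach space of bounded sequences $(f_n)$ with norm $\lim\|f_n\|_q$, modulo the sequences of norm zero. The operators $R_n$ define a contraction $R$ on $\mathcal X$.

The conclusion of Lemma 1 holds in $\mathcal X$. Indeed, let $f^0,\dots,f^m\in\mathcal X$ be independent. For each $n$ there is a unit vector $\xi_n\in\mathbb C^{m+1}$ such that $f_n=\sum_i\xi_n^if_n^i$ satisfies $\|R_nf_n\|_q\le b\|f_n\|_q$. This follows from Lemma 1 if the $f_n^i$ are independent, and is trivial otherwise. With $\xi=\lim\xi_n$, the vector $f=\sum_i\xi^if^i$ is nonzero and $\|Rf\|\le b\|f\|$.

For $|z|>b$, every $(m+1)$-dimensional subspace therefore contains some $f\neq0$ with $\|(R-z)f\|\ge(|z|-b)\|f\|$. Also, $R-z$ is invertible for $|z|>1$. By the two facts above, the spectrum of $R$ in $\{|z|>b\}$ is countable. Choose $\rho\in(b,\frac1{1+r})$ such that the circle $|z|=\rho$ avoids it.

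The eigenvalues of $R_n$ are at least $\frac1{1+r}$ on the range of $P_n$ and at most $\frac12$ on its kernel. Hence

$$I-P_n=\frac1{2\pi i}\oint_{|z|=\rho}(z-R_n)^{-1}\,dz .$$

Since $\|P_n\|\to\infty$, there are points $z_n$ on the circle and unit vectors $f_n$ with $\|(R_n-z_n)f_n\|_q\to0$. Then $\lim z_n$ is an eigenvalue of $R$ on the circle, a contradiction. $\square$

## 3 Energy Method – Sufficient Stepsizes

We now prove the positive half of our results.

**Proposition 2 (Sufficient Stepsizes)** *Let the graph belong to $\mathcal G(N,m,r)$ and let $\|u^0\|_\infty\le1$. The run is monotone and converges to a critical point of $E|_V$ under either of the following conditions.*

*(a) $\tau\le c\,(N^{1/p}+\|Pu^0\|_p)^{2-p}$, where $c=c(p,\beta)$.*

*(b) $\tau\le c\,N^{-(p-2)s}$, where $s>\alpha(r)$ and $c=c(p,\beta,m,r,s)$.*

**Corollary 1** *With $c=c(p,\beta)$ and no assumption on the gap, the stepsize $\tau\le cN^{-(p-2)/2}$ suffices for all $\|u^0\|_\infty\le1$. The stepsize $\tau\le cN^{-(p-2)/p}$ suffices if also $u^0\in V$. The latter stepsize suffices with probability at least $1-C(p)m/N$ if the entries of $u^0$ are independent, have mean zero and lie in $[-1,1]$.*

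*Proof* We always have $\|Pu^0\|_p\le\|u^0\|_2\le\sqrt N$, and $\|Pu^0\|_p\le N^{1/p}$ when $u^0\in V$. In the random case, Hoeffding's inequality and $\sum_jP_{ij}^2=P_{ii}\le1$ give $\mathbb E\|Pu^0\|_p^p\le C\sum_iP_{ii}^{p/2}\le Cm$. Now apply Markov's inequality and part (a). $\square$

### 3.1 Bounds from the Energy

The first assertion of the next lemma is the energy estimate of [11, Propositions 8 and 12].

**Lemma 2** *Let $Y\ge1$ and $\tau\le Y^{2-p}/(p+\beta)$. If $u\in V$ and $\|u\|_\infty,\|Tu\|_\infty\le Y$, then*

$$E(u)-E(Tu)\ge\frac1{2\tau}\|Tu-u\|_2^2.\tag{4}$$

*A run with $\sup_k\|u^k\|_\infty\le Y$ is monotone and converges to a critical point of $E|_V$.*

*Proof* With $d=Tu-u\in V$, the scheme gives $\langle LTu+G(u),d\rangle=-\|d\|_2^2/\tau$. The Dirichlet term of $E$ is convex. On the segment from $u$ to $Tu$, the Hessian of the other terms has norm at most $(p+\beta)Y^{p-2}\le1/\tau$. Taylor's formula gives (4).

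For $u\in V$ we also have

$$Tu-u=-\tau(I+\tau L)^{-1}P\nabla E(u).\tag{5}$$

As $\nabla E$ is locally Lipschitz, along a bounded run $\|P\nabla E(u^{k+1})\|_2$ is at most a fixed multiple of $\|u^{k+1}-u^k\|_2$ for $k\ge1$. A bounded sequence satisfying this bound and (4) converges to a critical point if the function is continuous and has the Kurdyka–Łojasiewicz property [1, Theorem 2.9]. Every $C^1$ function definable in an o-minimal structure has this property [7], and $E|_V$ is definable in the real exponential field. $\square$

*Proof (Proposition 2(a))* Put $X=N^{1/p}+\|Pu^0\|_p$, so that $N\le X^p$. For small $c$,

$$\|u^1\|_p\le\|Pu^0\|_p+\tau\|G(u^0)\|_2\le X+C\tau X^{p/2}\le2X .$$

Since $\|u\|_2^2\le N+\|u\|_p^p$ and $\lambda_m\le\beta$, we get $E(u^1)\le C_1X^p$.

Suppose that $u\in V$ and $E(u)\le C_1X^p$. The growth of $W$ gives $\|u\|_p\le C_2X$. Since $2p-2\ge p$,

$$\|P\nabla E(u)\|_2\le C\big(\|u\|_2+\sqrt N+\|u\|_p^{p-1}\big)\le CX^{p-1}.$$

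By (5), $\|Tu-u\|_2\le X$ when $c$ is small. After decreasing $c$, Lemma 2 applies with $Y=(C_2+1)X$ and gives $E(Tu)\le E(u)$. By induction the run stays bounded by $Y$, and Lemma 2 completes the proof. $\square$

### 3.2 An Invariant Region

The energy controls only the $\ell^p$ norm. To use a large gap we must propagate an $\ell^q$ bound with $q>p$. Assume $q>p$ and $r<\kappa_q$, and choose $Q>q$ with $r<\kappa_Q$. By Proposition 1, $P$ is bounded on $\ell^q$ and on $\ell^Q$. We first show that $V$ has a basis whose norms behave like those of normalized indicator functions.

**Lemma 3** *There are an orthonormal basis $e_1,\dots,e_m$ of $V$ and numbers $1\le\nu_1\le\dots\le\nu_m\le N$ such that $\|e_i\|_t\le C\nu_i^{1/t-1/2}$ for $Q'\le t\le Q$.*

*Proof* By John's theorem, $V$ has a Euclidean norm $|\cdot|$ with $|u|\le\|u\|_Q\le\sqrt m\,|u|$. Choose an $\ell^2$-orthonormal basis that is also orthogonal for $|\cdot|$. Define $\nu_i\in[1,N]$ by $\|e_i\|_Q=\nu_i^{1/Q-1/2}$, and order the basis accordingly. For every $f$,

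$$|\langle f,e_i\rangle|\,\|e_i\|_Q\le\sqrt m\,|Pf|\le C\|f\|_Q .$$

Hence $\|e_i\|_{Q'}\le C\nu_i^{1/Q'-1/2}$. Hölder's inequality gives the intermediate exponents. $\square$

Next we group comparable scales. Let $S(D)>D$ be a function, to be specified below. Set $d_0=1$ and $d_{k+1}=S(d_k^m)$. One of the $m$ intervals $(d_k,d_{k+1}]$ with $k<m$ contains none of the $m-1$ ratios $\nu_{i+1}/\nu_i$. For this $k$, put $D=d_k^m$ and cut $\{1,\dots,m\}$ into blocks at the ratios that exceed $d_{k+1}$.

Let $\nu_I$ be the smallest scale in block $I$. Scales within a block differ by a factor of at most $D$, and scales in different blocks differ by a factor of at least $S(D)$. The number $D$ is bounded in terms of $m$ and the function $S$.

Write $f_I$ for the orthogonal projection of $f\in\mathbb R^N$ onto $\operatorname{span}\{e_i:i\in I\}$. For $Q'\le t\le Q$,

$$\|f_I\|_t\le C\nu_I^{1/t-1/2}\|f_I\|_2,\qquad\|f_I\|_2\le C\nu_I^{1/2-1/t}\|f\|_t.\tag{6}$$

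The first bound comes from Lemma 3, and the second from $\|f_I\|_2^2\le\|f\|_t\|f_I\|_{t'}$. The constants depend on $D$ but not on $S(D)$.

**Lemma 4** *For a suitable function $S$, every sufficiently large constant $A$, $X=AN^{1/q}$ and $\tau\le cX^{2-p}$, the map $T$ preserves*

$$\mathcal B=\{u\in V:\ \|u_I\|_2\le\rho_I\text{ for all }I\},\qquad\rho_I=X\nu_I^{1/2-1/q}.$$

*Proof* No constant in this proof depends on $A$. Let $u\in\mathcal B$. By (6), $\|u_I\|_t\le CX\nu_I^{1/t-1/q}$, and so $\|u\|_q\le CX$. Put $h_I=(X\nu_I^{-1/q})^{p-2}$. Then

$$A^{p-2}\le h_I\le X^{p-2},\qquad h_I\rho_I^2=X^p\nu_I^{1-p/q}.$$

Applying (6) with $t=q/(p-1)$ gives

$$\|\Phi(u)_I\|_2\le Ch_I\rho_I.\tag{7}$$

We claim that

$$\langle\Phi(u),u_I\rangle\ge c\,h_I\rho_I^2\quad\text{if }\|u_I\|_2\ge\rho_I/2.\tag{8}$$

By (2), applied to $u$ and $u-u_I$,

$$\langle\Phi(u),u_I\rangle\ge2^{2-p}\|u_I\|_p^p-m^{p-2}\sum_{I'\ne I}\langle|u_{I'}|^{p-1},|u_I|\rangle .$$

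The first term is at least $ch_I\rho_I^2$, by the second bound in (6) with $f=u_I$. For $t\in\{p,Q\}$, define $t^*\in[Q',p]$ by $(p-1)/t+1/t^*=1$. Then

$$\langle|u_{I'}|^{p-1},|u_I|\rangle\le\|u_{I'}\|_t^{p-1}\|u_I\|_{t^*}\le Ch_I\rho_I^2\,(\nu_{I'}/\nu_I)^{(p-1)(1/t-1/q)}.$$

Take $t=Q$ when $\nu_{I'}>\nu_I$, and $t=p$ otherwise. In both cases the last factor is at most a fixed negative power of $S(D)$. Choosing $S(D)$ large in terms of $D$ proves (8).

Now write

$$Tu-u=-\tau P\Phi(u)+\tau z,\qquad z=P\big(u-\eta\Lambda(u-y)\big)-LTu .$$

The restriction of $(I+L)^{-1}$ to $V$ is an $\ell^q$ contraction with eigenvalues in $[\frac1{1+\beta},1]$. By the Cayley–Hamilton theorem, its inverse is a polynomial in it with coefficients bounded in terms of $m$ and $\beta$. Thus $\|Lf\|_q\le C\|f\|_q$ on $V$. Also $\|Tu\|_q\le C\|u-\tau G(u)\|_q\le CX$, because $\tau X^{p-2}\le1$. Therefore $\|z\|_q\le CX$, and (6) gives $\|z_I\|_2\le C\rho_I$.

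Together with (7), this gives $\|(Tu-u)_I\|_2\le C\tau h_I\rho_I$, which is at most $\rho_I/2$ when $\tau X^{p-2}$ is small. That settles the case $\|u_I\|_2\le\rho_I/2$. In the other case, (8) gives

$$\|(Tu)_I\|_2^2\le\rho_I^2\big(1-c\tau h_I+C\tau+C\tau^2h_I^2\big).$$

This is at most $\rho_I^2$ when $A$ is large and $\tau X^{p-2}$ is small. $\square$

*Proof (Proposition 2(b))* The case $s\ge\frac12$ follows from (a). Otherwise put $q=1/s$, so that $r<\kappa_q$. If $q\le p$, Proposition 1 gives $\|Pu^0\|_p\le\|Pu^0\|_q\le CN^s$, and (a) applies again.

If $q>p$, then $\|u^1\|_q\le CN^{1/q}$. By (6), $u^1\in\mathcal B$ for large $A$. Lemma 4 gives $\|u^k\|_\infty\le CN^s$ for all $k$, and Lemma 2 applies. $\square$

## 4 Analysis of the Worst Case

We now show that the exponents of Section 3 cannot be improved. Since the thresholds are proportional to $\epsilon$, the formulas in the introduction are the case $p=4$ of the following result.

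**Proposition 3 (Sharp Stepsize Exponents)** *Fix $m\ge3$, $p>2$, $\beta\ge1$ and $r\in(0,1]$. As $N\to\infty$,*

$$dt_{\rm all}=N^{-(p-2)\alpha(r)+o(1)},\qquad dt_V=N^{-(p-2)\min\{\alpha(r),\,1/p\}+o(1)}.$$

*If $r>\kappa_p$, then $dt_V$ lies between two constant multiples of $N^{-(p-2)/p}$.*

### 4.1 A Counterexample Graph with an Eigengap

Like the example in [11], our graph has two mirror-image clusters and a few exceptional nodes. The new feature is a long neck that narrows geometrically from each cluster toward these nodes. It imitates a cusp of a hyperbolic surface, where an eigenfunction with eigenvalue $s(1-s)$ can grow like the $-s$ power of the remaining area, while the continuous spectrum starts at $\frac14$ (compare [4]). The ratio $4s(1-s)$ is the source of $\alpha(r)$.

Fix $0<s<\alpha(r)$ and $t\in\{2,p\}$ with $st\ne1$. For $g>1$ put

$$a=(1-g^{-1/2})^{-2},\qquad\mu=a(1-g^{-s})(1-g^{s-1}).$$

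As $g\downarrow1$ we have $\mu\to4s(1-s)<r$, so we can fix $g$ with $\mu<r$. Fix $0<\delta\le\min\{\frac13,\mu/a\}$ with $(1-\delta)^2>2/p$. Let $M\ge m$ be a large integer, independent of $N$. Let $J$ be the largest integer such that

$$\sum_{j=1}^JMg^{\,j+st(J+1-j)}\le\delta N/4.\tag{9}$$

The sum is comparable to $g^{J\max\{1,st\}}$. Hence $g^{sJ}$ is comparable to

$$H:=N^{\min\{s,1/t\}}.$$

**Definition 1 (Hourglass Graph)**

1. *Levels.* The nodes form levels $Z_j$ of size $n_j$, for $|j|\le J+1$. Choose $n_0\in\{m-2,m-1\}$ with $N-n_0$ even, and set $n_j=\lfloor Mg^{|j|}\rfloor$ for $1\le|j|\le J$. The remaining nodes form two clusters $B_\pm=Z_{\pm(J+1)}$ of equal size $n$. Put $B=B_+\cup B_-$.
2. *Edges along the neck.* For $1\le j\le J$, join $Z_{\pm j}$ to $Z_{\pm(j+1)}$ with total weight $w_j=aMg^j$. To distribute this weight, identify the nodes of each level with equal intervals partitioning $[0,1]$, and give each pair $w_j$ times the length of their overlap.
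3. *Edges at the ends.* Join $Z_0$ to each of $Z_{\pm1}$ by an equally weighted complete bipartite graph of total weight $w_0$. Join $B_+$ to $B_-$ by an equally weighted perfect matching of total weight $w_*$.
4. *Edges within levels.* On each level other than $Z_0$, place an expander [5] with bounded degree, bounded weights and second Laplacian eigenvalue at least 1. If $n_0=m-1$, join two nodes of $Z_0$ by an edge of weight 1.
5. *Scaling.* Multiply all weights by $\vartheta=\frac{p-2}{2(p-1)}$, and put $\bar\mu=\vartheta\mu$.

A function $f$ is *radial* if it takes a constant value $f_j$ on each level $Z_j$. A radial function is *even* if $f_{-j}=f_j$ and *odd* if $f_{-j}=-f_j$.

**Proposition 4 (Eigenvectors of the Hourglass Graph)** *For suitable $M$ and all large $N$, the weights $w_0,w_*>0$ can be chosen so that the graph belongs to $\mathcal G(N,m,r)$ and*

$$V=\operatorname{span}\{\mathbf 1,\varphi,\psi\}\oplus U .$$

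*The functions in $U$ are supported on $Z_0$ and have sum zero. The functions $\varphi$ and $\psi$ are eigenvectors with eigenvalue $\bar\mu$, with $\varphi$ odd and $\psi$ even. For some $j_*\in\{1,2\}$, the following hold.*

*(i) $|B|\ge(1-\delta)N$, $\varphi=\pm1$ on $B_\pm$, $\sum_{i\notin B}|\varphi(i)|^t\le\delta N$, and $\varphi_{j_*}\ge cH$.*

*(ii) $\|\psi\|_2=1$, $|\psi|\ge c$ on $K:=Z_{-j_*}\cup Z_0\cup Z_{j_*}$, and $|\langle\psi,\mathbf 1_B\rangle|\ge cH$.*

*(iii) If $st<1$, the weights and the number of neighbors of each node are bounded independently of $N$.*

The proof is in the Appendix. The vector $\varphi$ that separates the clusters has a spike of height about $H$, and the retained vector $\psi$ has mass on that spike. The explicit part of the scheme is then stiff in the direction $\psi$.

### 4.2 Divergence from Binary Data

**Proposition 5 (Divergence)** *Take the hourglass graph with $t=2$ and $N$ large, and let $\eta=0$ and $u^0=2\cdot\mathbf 1_B-\mathbf 1$. If $CN^{-(p-2)s}\le\tau\le1$, then $\|u^k\|_2\to\infty$.*

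*Proof* Here $H=N^s$. The scheme preserves even functions, so $u^k=\bar u_k\mathbf 1+z_k\psi$ for $k\ge1$. Since $W'(u^0)=0$ and $\psi\perp\mathbf 1$, we have $(1+\tau\bar\mu)z_1=2\langle\mathbf 1_B,\psi\rangle$. Hence $|z_1|\ge cH$. For $k\ge1$,

$$(1+\tau\bar\mu)z_{k+1}=(1+\tau)z_k-\tau\langle\Phi(u^k)-\Phi(\bar u_k)\mathbf 1,\psi\rangle .$$

By (2), the inner product has modulus at least $2^{2-p}|z_k|^{p-1}\|\psi\|_p^p\ge c|z_k|^{p-1}$. Therefore

$$2|z_{k+1}|\ge(c\tau|z_k|^{p-2}-2)|z_k| .$$

If $\tau H^{p-2}$ is large enough, induction gives $|z_{k+1}|\ge2|z_k|$ for all $k\ge1$. $\square$

*Remark:* For this $u^0$ we have $|Pu^0|\ge cN^s$ on $Z_0$, so $\|P\|_{\ell^q\to\ell^q}\ge cN^{s-1/q}$. Thus, for $m\ge3$, the conclusion of Proposition 1 fails whenever $r>\kappa_q$.

### 4.3 Unstable Fixed Points

From now on $t=p$. Let $V_0=\operatorname{span}\{\mathbf 1,\varphi,\psi\}$ be the space of radial functions in $V$. When $\eta=0$, it is preserved by $T$. The next lemma adapts a standard argument for the avoidance of unstable fixed points (see [9]).

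**Lemma 5** *Let $F=V$, or let $F=V_0$ and $\eta=0$.*

*(a) Under the maps $T:F\to F$ and $T:\mathbb R^N\to V$, preimages of Lebesgue null sets are null.*

*(b) For each $c_1>0$ there is a constant $C$ with the following property. Let $N$ be large, let $\tau\ge CH^{2-p}$, and let $u^*\in F$ be a fixed point of $T$ with $\max_K|u^*|\ge c_1H$. Then $u^*$ has an open neighborhood in $F$ such that the points whose orbits never leave it form a null set.*

*Proof* (a) Each domain contains $\mathbf 1$, so the coordinate hyperplanes meet it in a null set. They cut it into finitely many open convex cones, on each of which $T$ is analytic. The derivative is

$$DT(u)=(I+\tau L)^{-1}P\big(I-\tau\operatorname{diag}W''(u)-\tau\eta\Lambda\big).$$

Far along any ray in such a cone, the last factor is negative definite. There the restriction of $DT(u)$ to the target space is invertible. Its determinant is therefore a nonzero analytic function on the cone. So $T$ is a submersion outside a null set, and (a) follows.

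(b) The operator $DT(u^*)|_F$ is self-adjoint for the inner product $\langle\cdot,(I+\tau L)\cdot\rangle$. By Proposition 4(ii), its Rayleigh quotient at $\psi$ is at most

$$\frac{1+\tau-c\tau H^{p-2}}{1+\tau\bar\mu}<-1 .$$

Split $F=F^+\oplus F^-$ according to whether the eigenvalues have modulus greater than 1 or at most 1. Then $F^+\neq0$, and the derivative expands $F^+$ by a factor of at least $1+4\zeta$ for some $\zeta>0$. Let $|\cdot|$ be the norm of this inner product. On a small ball around $u^*$, the map $T-DT(u^*)$ is $\zeta$-Lipschitz.

Suppose the difference $d\ne0$ of two points in the ball satisfies $|d^+|\ge|d^-|$. The difference of their images satisfies the same inequality, and $|d^+|$ grows by a factor of at least $1+2\zeta$. The two orbits therefore cannot both stay in the ball. The Borel set of points that stay meets each translate of $F^+$ at most once, so it is null by Fubini's theorem. $\square$

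**Proposition 6 (Loss of Monotonicity in the Eigenspace)** *Take the hourglass graph with $t=p$ and $N$ large, and let $\eta=0$. If $CH^{2-p}\le\tau\le\frac1{p-1}$, there is $u^0\in V$ with $\|u^0\|_\infty\le1$ whose run is not monotone.*

*Proof* We find a strict local minimizer that attracts a segment of initial data but repels almost all nearby orbits.

The scheme preserves odd functions, so $T(b\varphi)=b'\varphi$, where

$$(1+\tau\bar\mu)b'=(1+\tau)b-\tau\gamma\Phi(b),\qquad\gamma=\frac{\|\varphi\|_p^p}{\|\varphi\|_2^2}\le\frac1{1-\delta}.$$

Define $b_*>0$ by $b_*^{p-2}=(1-\bar\mu)/\gamma$. The map $b\mapsto b'$ is increasing on $[0,b_*]$, fixes the endpoints, and satisfies $b'>b$ between them. Hence the orbit of $b\varphi$ tends to $u^*=b_*\varphi$ for every $b\in(0,b_*)$. By the choice of $\vartheta$ and $\delta$,

$$(p-1)b_*^{p-2}\frac{|B|}N\ge\frac p2(1-\delta)^2>1.\tag{10}$$

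In particular $b_*\ge c$, so $\max_K|u^*|\ge cH$.

We claim that the Hessian form

$$\mathcal Q(v)=\langle v,Lv\rangle+(p-1)\sum_i|u^*(i)|^{p-2}v(i)^2-\|v\|_2^2$$

is positive definite on $V_0$. Odd and even functions are $\mathcal Q$-orthogonal, and $\mathcal Q(\varphi)=(p-2)(1-\bar\mu)\|\varphi\|_2^2>0$. Suppose that $v=xN^{-1/2}\mathbf 1+z\psi$ has $x^2+z^2=1$ and $\mathcal Q(v)\le0$. Then

$$(p-1)\sum_i|u^*(i)|^{p-2}v(i)^2\le1.\tag{11}$$

The terms from level $j_*$ give $|v_{j_*}|\le CH^{1-p/2}$. Since $|\psi_{j_*}|\ge c$, it follows that $z=o(1)$ as $N\to\infty$. Thus $\sum_{i\in B}v(i)^2=|B|/N+o(1)$, and (10) contradicts (11) for large $N$. This proves the claim, so $u^*$ is a strict local minimizer of $E|_{V_0}$.

Choose an open ball $\mathcal O\subset V_0$ around $u^*$, small enough that Lemma 5(b) applies to it and that $E>E(u^*)$ on $T(\overline{\mathcal O})\setminus\{u^*\}$. By compactness, there is $\xi>0$ with $E\ge E(u^*)+\xi$ on $T(\overline{\mathcal O})\setminus\mathcal O$.

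Take $b\in(0,b_*)$ with $\|b\varphi\|_\infty<1$. At some step $k\ge1$ its orbit lies in $\mathcal O$ and has energy less than $E(u^*)+\xi$. By continuity, the same holds for all $u^0\in V_0$ near $b\varphi$. By Lemma 5, almost all of these orbits later leave $\mathcal O$. At the first exit their energy is at least $E(u^*)+\xi$, so it has increased. $\square$

*Proof (Proposition 3)* The lower bounds on $dt_{\rm all}$ and $dt_V$ follow from Proposition 2(b) and Corollary 1. Since $E$ is coercive, a divergent run is not monotone. Propositions 5 and 6 therefore give

$$dt_{\rm all}\le CN^{-(p-2)s},\qquad dt_V\le CN^{-(p-2)\min\{s,1/p\}}$$

for every $s\in(0,\alpha(r))$ other than $1/p$. Let $s\uparrow\alpha(r)$. If $r>\kappa_p$, a single choice of $s\in(1/p,\alpha(r))$ matches Corollary 1 up to a constant. $\square$

## 5 Results for Semi-Supervised Classification

The failures in Section 4 use particular initial conditions. Once labels are present, every fixed point carries the spike, and convergence fails for almost all initial conditions.

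**Proposition 7 (Non-Convergence Almost Everywhere)** *Fix $\eta\in(0,\beta]$ and $\theta\in(0,\frac13]$, and take the hourglass graph with $t=p$ and $N$ large. Label any $N_+\ge\theta N$ nodes of $B_+$ with $+1$ and any $N_-\ge\theta N$ nodes of $B_-$ with $-1$. If*

$$\tau\ge CN^{-(p-2)\min\{s,1/p\}},$$

*then the set of $u^0\in\mathbb R^N$ for which (1) converges has Lebesgue measure zero. For $s<1/p$ the graph has bounded degree.*

*Proof* Let $u\in V$ be a fixed point, so that $Lu+G(u)\perp V$. We show that $h:=\max_K|u|\ge cH$.

Testing against $u$ gives $\|u\|_p^p\le\|u\|_2^2+\eta N/4$, so $\|u\|_p\le CN^{1/p}$. Write $u=\bar u\mathbf 1+v$, where $v=b\varphi+z\psi+f$ and $f\in U$. The number $\bar u$ is the mean of $u$, so $|\bar u|\le C$.

The values of $u$ on $Z_{\pm j_*}$ give $|b|\le Ch/H$ and $|z|\le C(h+1)$. The values on $Z_0$ then give $\|f\|_p\le C(h+1)$. Since $\|\varphi\|_p\le CN^{1/p}$, $\|\psi\|_p\le1$ and $H\le N^{1/p}$,

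$$\omega:=N^{-1/p}\|v\|_p\le C(h+1)/H.\tag{12}$$

Hölder's inequality gives $\|G(u)-G(\bar u\mathbf 1)\|_{p'}\le C\omega N^{1/p'}$ and $|\langle Lu,\varphi\rangle|=\bar\mu|\langle v,\varphi\rangle|\le C\omega N$. Testing the fixed point equation against $\varphi$ and against $\mathbf 1$, we obtain

$$\big|\eta N_+(1-\bar u)+\eta N_-(1+\bar u)\big|\le C\omega N,$$

$$\big|NW'(\bar u)+\eta N_+(\bar u-1)+\eta N_-(\bar u+1)\big|\le C\omega N .$$

If $|\bar u|\le1$, the first left side is at least $2\eta\theta N$. If $|\bar u|>1$, the three terms in the second have the same sign, and their sum has modulus at least $2\eta\theta N$. In both cases $\omega\ge c$, and (12) gives $h\ge cH$ for large $N$.

Lemma 5(b) now applies at every fixed point. Cover the fixed points by countably many of the resulting neighborhoods. A convergent run tends to a fixed point, so from some step on it stays in one of these neighborhoods. By Lemma 5, its initial condition lies in a countable union of null sets. $\square$

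*Remark:* The exponent is sharp as $s\uparrow\alpha(r)$. Let $\sigma>\min\{\alpha(r),1/p\}$ and $\tau\le cN^{-(p-2)\sigma}$. By Proposition 2(b) and Corollary 1, on any graph in $\mathcal G(N,m,r)$ a run started uniformly in $[-1,1]^N$ converges with probability at least $1-Cm/N$.

## 6 Discussion

For a fixed number $m\ge3$ of retained eigenvectors with bounded eigenvalues, the worst-case stepsize exponent is determined by the growth of the well and the eigenvalue ratio at the cutoff. For the quartic well it is about $r/2$ when $r$ is small, so a wide gap helps but never gives a graph-independent stepsize. Starting in the eigenspace, or at random, improves the exponent exactly when $r>3/4$.

Several questions remain. The proof of Proposition 1 gives no explicit constant, and we do not know the sharp exponents under a gap when $m$ grows with $N$. We have treated only the unnormalized Laplacian and scalar wells. Finally, the hourglass graph is a worst-case construction, and it would be useful to know whether similar necks occur in graphs built from sampled data.

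## 7 Appendix

*Proof (Proposition 4)* We work before the scaling by $\vartheta$, which changes neither eigenvectors nor eigenvalue ratios. By (9), $N-|B|\le\delta N/2+m\le\delta N$, so $n\ge N/3$.

Each connection between levels is shared equally by the nodes of a level. Hence $L$ preserves radial functions, and

$$\begin{aligned}n_0(Lf)_0&=w_0(2f_0-f_1-f_{-1}),\\ n_j(Lf)_j&=w_{j-1}(f_j-f_{j-1})+w_j(f_j-f_{j+1}),\qquad1\le j\le J,\\ n(Lf)_{J+1}&=w_J(f_{J+1}-f_J)+w_*(f_{J+1}-f_{-J-1}).\end{aligned}\tag{13}$$

The mirror equations hold on the negative levels. If $f_{J+1}=0$ and $i\in\{0,1\}$, we have the Hardy inequality

$$\sum_{j=i}^JaMg^j(f_j-f_{j+1})^2\ge\sum_{j=i}^JMg^jf_j^2.\tag{14}$$

To see this, put $h_j=g^{j/2}f_j$. The left side is $aM\sum_j(h_j-g^{-1/2}h_{j+1})^2$. By the triangle inequality in $\ell^2$, it is at least $aM(1-g^{-1/2})^2\sum_jh_j^2$.

*Step 1: the even eigenvector.* The restriction of $L$ to even functions does not depend on $w_*$. Its second eigenvalue is continuous in $w_0$ and vanishes at $w_0=0$. At $w_0=aM$ it is at least 1, by (14) with $i=0$ and the min-max principle. We can therefore fix $w_0\in(0,aM)$ for which it equals $\mu$. Let $\psi$ be a corresponding unit eigenvector.

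Since $\psi\perp\mathbf 1$, the function $\tilde\psi=\psi-\psi_{J+1}\mathbf 1$ has $\|\tilde\psi\|_2\ge1$. By (14) with $i=1$,

$$\mu=\langle\tilde\psi,L\tilde\psi\rangle\ge\|\tilde\psi\|_2^2-n_0\tilde\psi_0^2\ge1-n_0\tilde\psi_0^2 .$$

As $|\psi_{J+1}|\le n^{-1/2}$ and $n_0<m$, we get $\psi_0^2\ge(1-\mu)/m$ for large $N$. On the other hand, $|\psi_1|\le M^{-1/2}$. The equation at level 0 reads

$$\frac{2w_0}{n_0}\Big(1-\frac{\psi_1}{\psi_0}\Big)=\mu .$$

For $M$ large in terms of $m,\mu,r$, it follows that

$$\mu/2\le2w_0/n_0<r.\tag{15}$$

The equation at level 1 is $w_0\psi_0=(w_0+w_1-\mu n_1)\psi_1-w_1\psi_2$. Its left side is bounded away from zero and its coefficients are bounded. Hence $|\psi_{j_*}|\ge c$ for some $j_*\in\{1,2\}$.

*Step 2: the odd eigenvector.* Start from $\varphi_0=0$ and $\varphi_1>0$, and solve $(L\varphi)_j=\mu\varphi_j$ for $1\le j\le J$. The ratios $x_j=\varphi_{j+1}/\varphi_j$ satisfy

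$$x_1=1+\frac{w_0-\mu n_1}{w_1},\qquad x_j=1+\frac{1-1/x_{j-1}}g-\frac{\mu n_j}{w_j}\quad(j\ge2).$$

Since $\mu n_1/w_1\le\mu/a\le1-g^{-s}$, we have $g^{-s}\le x_1\le2$. The definition of $\mu$ says that $g^{-s}=1+(1-g^s)/g-\mu/a$. So $\Delta_j=x_j-g^{-s}$ satisfies

$$\Delta_j=\frac{g^{s-1}}{x_{j-1}}\Delta_{j-1}+\frac\mu a\Big(1-\frac{n_j}{Mg^j}\Big).$$

By induction, $0\le\Delta_j\le g^{2s-1}\Delta_{j-1}+g^{-j}$. In particular all the ratios are defined and positive. As $s<\frac12$, we have $\sum_j\Delta_j\le C$. With the normalization $\varphi_{J+1}=1$, this gives

$$c\,g^{s(J+1-j)}\le\varphi_j\le g^{s(J+1-j)},\qquad1\le j\le J+1 .$$

Extend $\varphi$ as an odd function. These bounds and (9) prove (i).

The last equation in (13) gives $(L\varphi)_{J+1}=\mu$ if we set

$$2w_*=\mu n+w_J(\varphi_J-1).$$

By (9), $w_J\le a\delta N/4\le\mu N/4<\mu n$. Hence $0<w_*\le CN$, and $L\varphi=\mu\varphi$.

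*Step 3: the mass of $\psi$ on the clusters.* Let $\varphi^+=\max\{\varphi,0\}$. By (13),

$$\langle\psi,L\varphi^+\rangle=\mu\langle\psi,\varphi^+\rangle-w_0\varphi_1\psi_0-2w_*\psi_{J+1}.$$

Since $L\psi=\mu\psi$, the last two terms cancel. Therefore

$$|\langle\psi,\mathbf 1_B\rangle|=2n|\psi_{J+1}|=\frac n{w_*}\,w_0\varphi_1|\psi_0|\ge cH .$$

This completes (ii).

*Step 4: the rest of the spectrum.* Let $U$ be the space of functions supported on $Z_0$ that have sum zero and agree at the two ends of the edge inside $Z_0$, if there is one. Then $\dim U=m-3$, and $L$ acts on $U$ as multiplication by $2w_0/n_0$. By (15) this eigenvalue is less than $r$.

The radial space and $U$ are invariant under $L$, and so is the orthogonal complement of their sum. On this complement, the edges within levels already give $\langle f,Lf\rangle\ge\|f\|_2^2$. By (14), the same inequality holds for radial functions with $f_0=f_{J+1}=f_{-J-1}=0$. So at most three radial eigenvalues are less than 1, and these are $0,\mu,\mu$.

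Consequently $V=\operatorname{span}\{\mathbf 1,\varphi,\psi\}\oplus U$ and $\lambda_m<r\le r\lambda_{m+1}$. The graph is connected, and after scaling $\lambda_m<1\le\beta$. Thus it belongs to $\mathcal G(N,m,r)$.

Finally, if $st<1$, then $n_J$ is comparable to $N$. Consecutive levels then have comparable sizes, so each node has a bounded number of neighbors. The weights are bounded because $w_j/n_j$ and $w_*/n$ are. This proves (iii). $\square$
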